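# Online Heavy-tailed Change-point Detection: a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Sankararaman and Narayanaswamy (2023), a confidence bound for clipped stochastic gradient descent (SGD) at all confidence levels, under bounded means and bounded variance. The theorem is false as printed: the iterates need not converge to the mean, and no estimator attains the stated radius. We prove it for the same algorithm and parameters after two repairs: adding the clipping bias and changing the coefficients of one prefactor. Neither repair can be omitted. The proof is self-contained and takes under a page. It tracks the hyperbolic cosine of the error and applies Markov's inequality once. With larger clipping levels, the same bound gives the advertised rate without bias, and a change-point detector with finite-sample guarantees.

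## 1 Introduction

In online change-point detection, one watches a stream and must report shifts in its mean quickly, with few false alarms. The classical theory assumes known distributions [Page, 1954; Lorden, 1971]. Finite-sample guarantees for sub-Gaussian streams appear in [Maillard, 2019], and contaminated streams are treated in [Tang et al., 2026]. Sankararaman and Narayanaswamy [2023], cited below as [SN], consider multivariate streams with only two moments. Their guarantees rest on their Theorem 3.1, a confidence bound for clipped SGD.

The argument in [SN] follows [Gorbunov et al., 2020; Tsai et al., 2022]. It expands the squared error, splits the clipped noise into a bias and a centred part, and applies Freedman's inequality to two martingales. One martingale depends on the earlier errors, so it must be truncated and then controlled by induction on a good event. Later analyses sharpen the rates by refining this scheme [Das et al., 2024; Liu, 2026]. For mean estimation, none of these steps is needed.

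### 1.1 Main Contributions

The printed theorem cannot be proved, because it is false (Proposition 3.3). We give a short proof of a bound valid for every nondecreasing clipping schedule above the level used in [SN] (Theorem 3.1). It has three consequences.

1. For the algorithm of [SN], the printed radius holds with the same dependence on time and confidence, once an unavoidable bias is added (Corollary 3.2).
2. With larger clipping levels, the bias disappears and the advertised rate holds up to a lower-order term (Corollary 3.7).
3. A detector built on these radii has the intended false-positive guarantee (Theorem 4.1).

No proof below relies on a cited result.

## 2 Problem Setup

We observe independent random vectors $X_1,X_2,\dots$ in $\mathbb R^d$, not necessarily identically distributed. A time $\tau\ge2$ is a *change-point* if $\mathbb EX_\tau\ne\mathbb EX_{\tau-1}$.

### 2.1 Assumptions

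We keep the two assumptions of [SN].

**Assumption 2.1.** Every mean $\mathbb EX_t$ lies in a known compact convex set $\Theta$ of diameter $G>0$.

**Assumption 2.2.** For a known $\sigma>0$ and all $t$, we have $\mathbb E\|X_t-\mathbb EX_t\|^2\le\sigma^2$.

### 2.2 Performance Measures

An alarm is *false* if no change-point has occurred since the previous alarm, or since the start if there was none. The *false-positive rate* (FPR) is the expected fraction of alarms that are false, with $0/0=0$. On a stream with a single change, the *delay* is the number of post-change samples seen up to the alarm.

## 3 Online Robust Mean Estimation

In this section all $X_t$ have mean $\theta^*$. From any $\widehat\theta_0\in\Theta$, clipped SGD computes

$$
\widehat\theta_t=\Pi_\Theta\big(\widehat\theta_{t-1}+\eta_t\,\mathrm{clip}(X_t-\widehat\theta_{t-1},\lambda_t)\big),\qquad \eta_t=\frac2{t+\gamma}.\tag{1}
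$$

Here $\Pi_\Theta$ is Euclidean projection and $\mathrm{clip}(x,\lambda)=x\min(1,\lambda/\|x\|)$. In [SN] the step has a minus sign, which pushes the iterate away from the data. We treat that as a misprint throughout.

**Theorem 3.1.** *Let $\gamma\ge1$, and let $2G\le\lambda_1\le\lambda_2\le\cdots$ be deterministic. For every $t\ge1$ and $x>0$,*

$$
\mathbb P\big[\|\widehat\theta_t-\theta^*\|\ge\rho(t,x)\big]\le2e^{-x},
$$

*where*

$$
\rho(t,x)=\frac{\gamma(\gamma-1)\,G}{(t+\gamma)(t+\gamma-1)}+\frac{3\sigma^2}{t+\gamma}\sum_{s=1}^t\frac1{\lambda_s}+\frac{2\lambda_t\,x}{t+\gamma}.
$$

The parameters of [SN] are

$$
\lambda_t=\lambda=2G,\qquad\gamma=\max\big(120\lambda\sigma(\sigma+1),\,320\sigma^2+1\big).\tag{2}
$$

Write $L=L(t,\delta)=\ln(2t^2(t+1)/\delta)$ and

$$
H(t,\delta)=\frac{\gamma^2G^2}{(t+1)^2}+\Big(\frac{16\sigma^2}\lambda+4\sigma^2\Big)\frac1{2(t+1)}+\frac{96\lambda^2L\,\sigma(\sigma+1)}{(t+\gamma)\sqrt{t+1}}.
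$$

Their theorem asserts that, for all $t\ge1$ and $\delta\in(0,1)$,

$$
\mathbb P\Big[\|\widehat\theta_t-\theta^*\|\ge\sqrt{C_tH(t,\delta)}\Big]\le\frac\delta{t(t+1)},\qquad C_t=\max\Big(\frac{1024\sigma^4}{G^2\lambda^2},\frac{8\lambda\sqrt L}{\gamma^2G}\Big).\tag{3}
$$

The repaired statement is the following.

**Corollary 3.2.** *With the parameters (2), for all $t\ge1$ and $\delta\in(0,1)$,*

$$
\mathbb P\Big[\|\widehat\theta_t-\theta^*\|\ge\frac{3\sigma^2}\lambda+\sqrt{C_t'H(t,\delta)}\Big]\le\frac\delta{t(t+1)},\qquad C_t'=\max\Big(2,\frac{\sqrt L}{24\sigma(\sigma+1)}\Big).\tag{4}
$$

*If $t+1\le2\gamma G^2/(3\sigma^2)$, then (3) itself holds with $4C_t'$ in place of $C_t$.*

Both $C_t$ and $C_t'$ have the form $\max(c_1,c_2\sqrt L)$, with $c_1,c_2$ depending only on $\sigma$ and $G$. The next result shows that both repairs are needed.

**Proposition 3.3.** *The following hold already for $d=1$.*

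1. *For all $\sigma,G>0$, there is an i.i.d. stream on which, under (2), $\widehat\theta_t-\theta^*\to\min(\sigma^2/(4\lambda),G/2)$ in probability. Hence no radius tending to zero is valid. For $\sigma\le2G$, the bias term in (4) is optimal up to a factor of $12$.*
2. *For all $\sigma,G>0$, $\delta\in(0,1)$ and all sufficiently large $t$, no function of $X_1,\dots,X_t$ satisfies (3) for every admissible stream.*
3. *For $\sigma=1$ and $G=12$, inequality (4) is false if $C_t'$ is replaced by $C_t$.*

Appendix A proves Theorem 3.1 and Corollary 3.2. Appendix B proves Proposition 3.3.

**Remark 3.4 (Where the earlier argument fails).** To control the bias ("Term 3" in their Appendix B), [SN] bound $\sum_{j<u}(j+\gamma)\xi_j$ by $2(u+\gamma)\sqrt{u+1}\,\xi_u$ for a positive decreasing sequence $\xi_j$. That sum is at least $u(u-1)\xi_u/2$. They also use $C_t\ge2$, which can fail. The bias of order $\min(\sigma,\sigma^2/\lambda)$ caused by constant clipping is known from [Koloskova et al., 2023].

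**Remark 3.5 (Origin of the ideas).** The potential $\cosh\|\cdot\|$ is taken from Pinelis [1994]. The closest work is [Whitehouse et al., 2024], which applies it to averages of truncated samples. Mayo [2026] notes that Pinelis's argument survives linear contractions, and Liu, Jafarpour and Chen [2024] use another radial potential for contracting systems. A recursion on exponential moments of the SGD error appears in [Harvey et al., 2019], for light-tailed noise. Dominating an exponential by a quadratic in the raw sample is the device of Catoni [2012].

**Remark 3.6 (What makes the proof short).** When one tracks the squared error, the new noise is multiplied by the previous error. This is what forces the induction on good events. For our potential, the multiplier has norm at most one. Moreover, a clipped sample is a projection onto a ball that contains a neighbourhood of $\theta^*$, so it can be compared with the raw sample pointwise. Unlike [SN] and [Whitehouse et al., 2024], we therefore never centre the clipped variable or estimate its bias and variance separately. We do not recover the general convex objectives or the finer covariance dependence of [Das et al., 2024; Liu, 2026].

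### 3.1 Uniform over time bound

Corollaries 3.2 and 3.8 of [SN] advertise the rate $\sigma\sqrt{L/t}$. Proposition 3.3 rules this out for a single constant clipping level. It is attainable with growing levels, a standard remedy (see, e.g., [Liu, 2026]).

**Corollary 3.7.**

*(a) Take $\gamma=1$ and $\lambda_t=2G+\sigma\sqrt{t/\ln(et)}$. Then*

$$
\rho(t,L)\le\frac{8\sigma L}{\sqrt{t\ln(et)}}+\frac{4GL}t,
$$

*and the first term is at most $16\sigma\sqrt{L/t}$ when $t\ge1/\delta$.*

*(b) The runs of (1) at the constant levels $2G,4G,8G,\dots$ can be merged into one estimator $\widetilde\theta_t$, with no confidence parameter, such that for all $t\ge1$ and $x\ge\ln4$,*

$$
\mathbb P\big[\|\widetilde\theta_t-\theta^*\|\ge\widetilde\rho(t,x)\big]\le2e^{-x},\qquad\widetilde\rho(t,x)=23\sigma\sqrt{\frac xt}+\frac{20Gx}t.
$$

The proof is in Appendix C. Since $\sum_t2e^{-L(t,\delta)}\le\delta$, each of these radii, taken at $x=L(t,\delta)$, is valid for all $t$ at once with probability at least $1-\delta$.

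## 4 Change-Point Detection Algorithm

The detector of [SN] inherits the error in (3): its FPR can be arbitrarily close to one (Appendix B). We keep its scan-and-restart design and replace its thresholds.

Fix an estimator and its radius, either from Theorem 3.1 or from Corollary 3.7(b), and call them $\widehat\theta$ and $\rho$. Let $\widehat\theta_{a:b}$ be the estimate computed from $X_a,\dots,X_b$, with a fixed initial point. Let $I_{a:b}$ be the closed ball with centre $\widehat\theta_{a:b}$ and radius $\rho(b-a+1,L(b,\delta))$.

> **Algorithm 1.** Set $r=1$. At each time $t$, check whether $I_{r:s}\cap I_{s+1:t}=\emptyset$ for some $r\le s<t$. If so, raise an alarm and set $r=t+1$.

### 4.1 False-positive guarantee

**Theorem 4.1.** *The probability that Algorithm 1 ever raises a false alarm is at most $\delta$. In particular, its FPR is at most $\delta$. Conditionally on an alarm at any given time, the same bound holds for later false alarms.*

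### 4.2 Worst-case Detection Delay Guarantee

**Lemma 4.2.** *Suppose the first $n$ samples have mean $\theta_1$ and all later ones have mean $\theta_2$. Let $m\ge1$, $\delta'\in(0,1)$ and $x=\max(L(n+m,\delta),\ln(4/\delta'))$. If*

$$
\Delta:=\|\theta_1-\theta_2\|>2\rho(n,x)+2\rho(m,x),
$$

*then with probability at least $1-\delta-\delta'$ the first alarm lies in $(n,n+m]$.*

Both proofs are in Appendix C. With Corollary 3.7(b), the delay is $O\big((\sigma^2/\Delta^2+G/\Delta)\ln(2n/(\delta\delta'))\big)$, provided this bound is at most $n$.

## 5 Conclusions

One exponential moment gives confidence bounds for clipped SGD at every confidence level. At the constant clipping level of [SN], the bound must contain a bias term, and larger levels remove it. Our proof uses compactness of $\Theta$ to keep the mean well inside the clipping ball. We leave open whether an equally short argument works on an unbounded domain.

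## A Proof for Robust Estimation in Theorem 3.1

We need a pointwise form of Pinelis's one-step inequality. It follows from a chord bound, as in Hoeffding's lemma.

**Lemma A.1.** *Let $v(z)=\tanh(\|z\|)\,z/\|z\|$ and $v(0)=0$, so that $\|v(z)\|\le1$. If $\|y\|\le3/2$, then*

$$
\cosh\|z+y\|\le\cosh\|z\|\,\big(1+\langle v(z),y\rangle+\|y\|^2\big).
$$

*Proof.* Put $r=\|z\|$, $h=\|y\|$ and $\langle z,y\rangle=crh$ with $|c|\le1$. Then $\|z+y\|^2=\frac{1+c}2(r+h)^2+\frac{1-c}2(r-h)^2$. The function $\cosh\sqrt u=\sum_ku^k/(2k)!$ is convex for $u\ge0$, so

$$
\cosh\|z+y\|\le\tfrac{1+c}2\cosh(r+h)+\tfrac{1-c}2\cosh(r-h)=\cosh r\,(\cosh h+c\tanh r\,\sinh h).
$$

Since $ch\tanh r=\langle v(z),y\rangle$ and $\sinh h\ge h$, the last bracket is at most $\langle v(z),y\rangle+e^h-h$. Finally, $e^h-h\le1+h^2$, because $(e^h-1-h)/h^2$ is increasing and is below $1$ at $h=3/2$. ∎

**Proof of Theorem 3.1.** Translate so that $\theta^*=0$. Then $\|\theta\|\le G$ on $\Theta$. We use twice that projection onto a closed convex set containing $0$ does not increase the norm.

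*Step 1: clipping is a projection.* Let $Y_s=\widehat\theta_{s-1}+\mathrm{clip}(X_s-\widehat\theta_{s-1},\lambda_s)$. This is the projection of $X_s$ onto the closed ball $B(\widehat\theta_{s-1},\lambda_s)$. Since $\|\widehat\theta_{s-1}\|\le\lambda_s/2$, that ball contains $B(0,\lambda_s/2)$ and lies in $B(0,3\lambda_s/2)$. Hence

$$
\|Y_s\|\le\min\Big(\|X_s\|,\frac{3\lambda_s}2\Big),\qquad\|Y_s-X_s\|\le\Big(\|X_s\|-\frac{\lambda_s}2\Big)_+\le\frac{\|X_s\|^2}{2\lambda_s}.\tag{5}
$$

*Step 2: rescale.* By (1), $\|\widehat\theta_s\|\le\|(1-\eta_s)\widehat\theta_{s-1}+\eta_sY_s\|$. The weights $w_s=(s+\gamma)(s+\gamma-1)$ satisfy $w_s(1-\eta_s)=w_{s-1}$, and $w_s\eta_s$ is increasing. Fix $t$ and put $Z_s=w_s\widehat\theta_s/(w_t\eta_t\lambda_t)$. For $1\le s\le t$,

$$
\|Z_s\|\le\|Z_{s-1}+b_sY_s\|,\qquad b_s=\frac{w_s\eta_s}{w_t\eta_t\lambda_t}\le\frac1{\lambda_t}\le\frac1{\lambda_s}.
$$

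*Step 3: take expectations.* By (5), $\|b_sY_s\|\le3/2$. Lemma A.1 and (5) give, with $v=v(Z_{s-1})$,

$$
\frac{\cosh\|Z_s\|}{\cosh\|Z_{s-1}\|}\le1+b_s\langle v,X_s\rangle+b_s\|Y_s-X_s\|+b_s^2\|Y_s\|^2\le1+b_s\langle v,X_s\rangle+\frac{3\|X_s\|^2}{2\lambda_s\lambda_t}.
$$

The sample $X_s$ has mean zero and is independent of $Z_{s-1}$. So step $s$ multiplies $\mathbb E\cosh\|Z\|$ by at most $1+3\sigma^2/(2\lambda_s\lambda_t)$. Therefore

$$
\mathbb E\cosh\|Z_t\|\le e^K,\qquad K=\frac{w_0G}{w_t\eta_t\lambda_t}+\frac{3\sigma^2}{2\lambda_t}\sum_{s=1}^t\frac1{\lambda_s}.
$$

As $\cosh u\ge e^u/2$, Markov's inequality gives $\mathbb P[\|Z_t\|\ge K+x]\le2e^{-x}$. This is the claim, because $\widehat\theta_t=\eta_t\lambda_tZ_t$ and $\eta_t\lambda_t(K+x)=\rho(t,x)$. ∎

**Proof of Corollary 3.2.** Apply Theorem 3.1 with $x=L$, and put $q=4L/(t+\gamma)$. The error never exceeds $G$. So, outside an event of probability at most $2e^{-L}\le\delta/(t(t+1))$,

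$$
\|\widehat\theta_t-\theta^*\|<\frac{3\sigma^2}\lambda+\frac{\gamma G}{t+1}+G\min(1,q).
$$

Since $\min(1,q)^2\le q^{3/2}$,

$$
\Big(\frac{\gamma G}{t+1}+G\min(1,q)\Big)^2\le\frac{2\gamma^2G^2}{(t+1)^2}+\frac{4\lambda^2L^{3/2}}{(t+\gamma)\sqrt{t+1}}\le C_t'H(t,\delta).
$$

This proves (4). If $t+1\le2\gamma G^2/(3\sigma^2)$, then $3\sigma^2/\lambda\le\gamma G/(t+1)\le\sqrt{C_t'H}$, which gives the last assertion. ∎

## B Proof of Proposition 3.3

**Part 1.** Take $\Theta=[0,G]$, $u=\min(\sigma^2/(4G),G)$ and $p=u/(4G+u)\le1/5$. Let $X_t=-4G$ with probability $p$, and $X_t=u$ otherwise. The mean is $0$ and the variance is $4Gu\le\sigma^2$.

For $\theta\in\Theta$, the value $-4G$ is always clipped and the value $u$ never is. Thus

$$
\mathbb E\,\mathrm{clip}(X_t-\theta,2G)=(1-p)(u-\theta)-2Gp=(1-p)(u/2-\theta).
$$

Let $V_t=\mathbb E(\widehat\theta_t-u/2)^2$. Since $u/2\in\Theta$ and $2(1-p)\ge1$, expanding the square gives $V_t\le(1-\eta_t)V_{t-1}+4G^2\eta_t^2$. Hence $w_tV_t\le w_{t-1}V_{t-1}+16G^2$, and $V_t=O(1/t)$. So $\widehat\theta_t\to u/2$ in probability, as claimed.

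This example also defeats the detector of [SN]. Start it at $0$, and feed it $n$ zeros followed by $n$ samples from the law above. There is no change-point. At time $2n$, the estimates from the two halves differ by $u/2+o_{\mathbb P}(1)$, while the threshold tends to $0$. (That detector shifts the step index by one, which does not affect the limit.) So a false alarm occurs with probability tending to one.

**Part 2.** We use the two-point argument of [Devroye et al., 2016]. Take $\Theta=[-G/2,G/2]$ and $p=(\ln t)/t$. Under $P_\pm$, a sample equals $\pm\sigma/\sqrt p$ with probability $p$, and $0$ otherwise. The variances are at most $\sigma^2$, and the means $\pm\sigma\sqrt p$ lie in $\Theta$ for large $t$.

Under either law, all $t$ samples vanish with probability $(1-p)^t\sim1/t$. This exceeds $\delta/(t(t+1))$ for large $t$. On that input, any estimator has squared error at least $\sigma^2(\ln t)/t$ for one of the two laws. But $C_tH(t,\delta)=O(\sqrt{\ln t}/t)$, so (3) fails.

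**Part 3.** Take $\Theta=[0,12]$, $X_s\equiv0$, $\widehat\theta_0=12$, $\delta=1/2$ and $t=\gamma=5760$. No clipping occurs, so

$$
\widehat\theta_t=12\,w_0/w_t=6\cdot5759/11519>2.9.
$$

Here $L<28$, $C_t=1/81$ and $H<144+0.01+3.6<148$. Thus $3\sigma^2/\lambda+\sqrt{C_tH}<1/8+\sqrt2<1.6$, and the error exceeds this radius with probability one. ∎

## C Proofs from Sections 3.1 and 4

### C.1 Proof of Corollary 3.7

(a) The levels are nondecreasing, and $\sum_{s\le t}1/\lambda_s\le2\sqrt{t\ln(et)}/\sigma$. Therefore

$$
\rho(t,L)\le6\sigma\sqrt{\frac{\ln(et)}t}+\frac{2\sigma L}{\sqrt{t\ln(et)}}+\frac{4GL}t.
$$

Now use $L\ge\ln(et)$. If $t\ge1/\delta$, use also $L\le\ln(4t^4)\le4\ln(et)$.

(b) We intersect confidence sets in the manner of Lepski, as in [Devroye et al., 2016]. Take $\gamma=1$ and fix $t$. For each integer $k\ge1$, choose the smallest level in $\{2G,4G,\dots\}$ that is at least $\sigma\sqrt{t/k}$. This level is at most $2G+2\sigma\sqrt{t/k}$.

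Let $B_k$ be the closed ball around the $t$-th iterate of that run, with radius

$$
r_k=7\sigma\sqrt{k/t}+4Gk/t.
$$

By Theorem 3.1, $\mathbb P[\theta^*\notin B_k]\le2e^{-k}$. The compact convex sets $S_k=\Theta\cap\bigcap_{j\ge k}B_j$ increase with $k$, and equal $\Theta$ for $k\ge t$. Define $\widetilde\theta_t$ as the point of least norm in the first nonempty $S_k$.

For any $k$, we have $\theta^*\in S_k$ except with probability at most $\sum_{j\ge k}2e^{-j}\le4e^{-k}$. When $\theta^*\in S_k$, also $\widetilde\theta_t\in S_k$, so $\|\widetilde\theta_t-\theta^*\|\le2r_k$. Take $k=\lceil x\rceil+1\le5x/2$. Then $4e^{-k}\le2e^{-x}$ and $2r_k<\widetilde\rho(t,x)$. ∎

### C.2 Proof of Theorem 4.1

Call a window $[a,b]$ *bad* if the mean is constant on it and lies outside $I_{a:b}$. This has probability at most $2e^{-L(b,\delta)}=\delta/(b^2(b+1))$. Exactly $b$ windows end at $b$. So the probability that any window is bad is at most $\sum_b\delta/(b(b+1))=\delta$.

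At a false alarm, two windows with the same constant mean have disjoint balls, so one of them is bad. This proves the first claim. The fraction of false alarms is at most the indicator that one occurs, which bounds the FPR.

After an alarm at time $t_0$, only windows with $a>t_0$ are used. Their samples are independent of $X_1,\dots,X_{t_0}$, so the same union bound applies conditionally. ∎

### C.3 Proof of Lemma 4.2

With probability at least $1-4e^{-x}\ge1-\delta'$, both $\|\widehat\theta_{1:n}-\theta_1\|<\rho(n,x)$ and $\|\widehat\theta_{n+1:n+m}-\theta_2\|<\rho(m,x)$. On this event,

$$
I_{1:n}\subseteq B(\theta_1,2\rho(n,x)),\qquad I_{n+1:n+m}\subseteq B(\theta_2,2\rho(m,x)).
$$

These balls are disjoint by hypothesis, so an alarm occurs by time $n+m$. An alarm at or before time $n$ would be false, and by Theorem 4.1 this has probability at most $\delta$. ∎
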